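\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\nb}{\overline{n}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{\LARGE \bf Protection of quantum information via single-photon corrections:\\ the quadratic lifetime limit of phase-insensitive feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the feedback loop which locks a cavity field to a Fock state by single-photon corrections can also protect an unknown quantum state, and we determine for how long. Let $\kappa$ be the loss probability of a photon in one sampling period. Assume ideal encoding and decoding, exactly tuned interaction parameters and at most one atom per sample. Then a feedback law without any state estimator stores a $d$-level system for $T\ge 1/\kappa$ periods with error at most $CT\exp(-c(\kappa d\sqrt T)^{-2/3})$, despite thermal photons, empty samples, detection errors and delay. A qubit thus survives for a time of order $\kappa^{-2}/\log^2(1/\kappa)$, instead of $1/\kappa$. Conversely, once $\kappa d\sqrt T$ is large, no phase-insensitive feedback with classical memory exceeds the classical fidelity $1/d$ by a fixed margin, whatever its code and its energy. If samples are empty with positive probability, the pumping rate is bounded and the initial energy obeys a mild bound, then the logarithm is necessary too: for small $\kappa$ and $T\ge1/\kappa$, the storage threshold is $\kappa d\sqrt T\log T\asymp1$.
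\end{abstract}

\section{INTRODUCTION}

The experiment reported in~\cite{zhou} holds the microwave field of a superconducting cavity close to a photon-number (Fock) state. Two-level atoms cross the cavity one sample at a time, and a control $u_k\in\{-1,0,1\}$ selects their role. For $u_k=0$ the atom is a non-demolition probe, which acquires a phase $\phi_0$ per photon. For $u_k=\pm1$ it is resonant and may add or remove one photon. Silveira, Pereira da Silva and Rouchon~\cite{silveira} proved that, in an ideal set-up, a Lyapunov feedback drives every state of finite photon-number support to a prescribed Fock state. For coherent pulses as actuators, see~\cite{amini}.

These works are motivated by quantum information. However, a known Fock state carries no such information. Moreover, the hypothesis of~\cite{silveira} that $\phi_0/\pi$ is irrational makes the probes distinguish all photon numbers, so that they destroy every superposition. Here we ask whether the same three inputs can protect an \emph{unknown} state against cavity relaxation, and whether another controller could do better.

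Let $\kappa$ be the loss probability per period, $T$ the storage time and $d$ the stored dimension. Theorem~\ref{thm:ach} takes $\phi_0/\pi$ rational and lets the reading of each probe select one later actuator. With ideal encoding and decoding, this stores the state as long as $\kappa d\sqrt T\log T$ is small. Theorem~\ref{thm:free} shows that $\kappa d\sqrt T$ must stay bounded for every feedback that uses no phase reference and no other quantum memory. The code, the energy and the measurements are arbitrary in that result. Theorem~\ref{thm:log} recovers the factor $\log T$ when samples may be empty and the energy supply is limited, as it is in the experiment. In that class, the simple law of Theorem~\ref{thm:ach} is optimal up to constants.

The mechanism is as follows. Suppose that the field contains about $n$ photons. By counting the photons lost during $T$ periods, the environment could find $n$ to within $\sqrt{n/(\kappa T)}$. This is the phase diffusion of a maser~\cite{schawlow,baker}, and a phase-insensitive controller cannot undo it. On the other hand, the loss in a single period blurs $n$ by $\sqrt{\kappa n}$. The ratio $1/(\kappa\sqrt T)$ of these two widths counts the available logical levels, and it does not depend on $n$. The difficulty in the upper bounds is that the controller may change $n$ adaptively, over any number of scales.

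Several ingredients are known. Our code is a shifted binomial code~\cite{michael,albert}. Restoring a photon-number residue by adding photons was demonstrated in~\cite{gertler}, and~\cite{zeng} computes the residual dephasing of such a scheme for the code $\{\ket2,\ket4\}$. These two works use number-selective drives and small codes. The trade-off between number shifts and rotations is discussed in~\cite{grimsmo,marinoff}. The closest impossibility result is due to Ouyang and Campbell~\cite{ouyang}. It concerns codes with a prescribed gap, subjected once to a given dephasing channel. We assume neither a gap nor dephasing, and we allow $T$ adaptive corrections. Our bounds also differ from those for covariant codes~\cite{faist}, since the symmetry is imposed on the feedback and not on the encoder. To our knowledge, neither the lifetime scaling nor a limit valid for all codes and energies was previously established.

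Section~\ref{sec:model} gives the model and states the storage problem. Section~\ref{sec:results} contains the three theorems, which are proved in Sections~\ref{sec:p1}--\ref{sec:p3}. Section~\ref{sec:concl} lists what is left open. Auxiliary computations are collected in the appendices.

\section{MARKOV MODEL}\label{sec:model}

The field has Hilbert space $\mathcal H$, with Fock basis $\{\ket n\}_{n\in\NN}$ and photon-number operator $\bN$. Each period $k=0,\dots,T-1$ consists of three sub-steps: a sample, a loss and a thermal gain.

The sample is empty with probability $q\in[0,1)$, independently of the past. The field is then untouched. Otherwise the sample contains one atom, which leaves in the state $y\in\{g,e\}$. As in~\cite{silveira}, the Kraus operators $\bM_y(u)$ are
\begin{equation}\label{eq:M}
\begin{aligned}
\bM_g(0)\ket n&=\cos\big(\tfrac{\phi_0n+\phi_R}{2}\big)\ket n,\\
\bM_e(0)\ket n&=\sin\big(\tfrac{\phi_0n+\phi_R}{2}\big)\ket n,\\
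\bM_g(+1)\ket n&=\sin\big(\tfrac{\theta_0}{2}\sqrt{n+1}\big)\ket{n+1},\\
\bM_e(+1)\ket n&=\cos\big(\tfrac{\theta_0}{2}\sqrt{n+1}\big)\ket n,\\
\bM_g(-1)\ket n&=\cos\big(\tfrac{\theta_0}{2}\sqrt n\big)\ket n,\\
\bM_e(-1)\ket n&=\sin\big(\tfrac{\theta_0}{2}\sqrt n\big)\ket{n-1},
\end{aligned}
\end{equation}
where $\phi_0,\phi_R,\theta_0$ are adjustable. The detector returns a reading $z=+1$ (``$g$''), $z=-1$ (``$e$'') or $z=0$ (no click). The law of $z$ depends only on $y$, and an empty sample gives $z=0$. We assume only that
\[
\EE[z\,|\,y=g]=v_g>0,\qquad \EE[z\,|\,y=e]=-v_e<0 .
\]
This allows any positive efficiency and any error probabilities below $1/2$.

Let $\kappa\in(0,1/2]$, and let $\beta=n_{th}/(1+n_{th})$, where $n_{th}$ is the thermal photon number. Write $\Bin(n,\kappa;j)=\binom nj\kappa^j(1-\kappa)^{n-j}$. The loss and the gain have Kraus operators, indexed by $j\in\NN$,
\begin{equation}\label{eq:relax}
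\begin{aligned}
\bL_j\ket n&=\Bin(n,\kappa;j)^{1/2}\ket{n-j},\\
\bG_j\ket n&=\Big[\tbinom{n+j}{j}(\beta\kappa)^j(1-\beta\kappa)^{n+1}\Big]^{1/2}\ket{n+j}.
\end{aligned}
\end{equation}
Their composition is the exact thermal relaxation channel over one period (Appendix~\ref{app:relax}). The controller does not observe these indices.

\begin{Def}\label{def:scheme}
A \emph{storage scheme} consists of three parts:
\begin{itemize}
\item an encoder, which is a quantum instrument from $\CC^d$ to $\mathcal H$;
\item a feedback, which chooses the operation of each sample from the classical outcomes obtained so far;
\item a decoder, which is a channel from $\mathcal H$ to $\CC^d$ and may depend on all these outcomes.
\end{itemize}
Let $\mathcal C$ be the resulting channel on $\CC^d$, and let $\ket\Phi=d^{-1/2}\sum_\mu\ket\mu\otimes\ket\mu$. The storage problem is to maximize the entanglement fidelity
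\[
F=\bra\Phi(\mathrm{id}\otimes\mathcal C)(\ket\Phi\bra\Phi)\ket\Phi .
\]
\end{Def}

The value $F=1/d$ is reached by measuring the input and keeping the result classically. Encoder and decoder are ideal, but each acts only once.

A \emph{weighted shift} is an operator $\ket n\mapsto w(n)\ket{n+s}$, where $s$ is an integer and $w(n)=0$ for $n+s<0$. All the operators in \eqref{eq:M}--\eqref{eq:relax} are of this type. For the upper bounds we replace \eqref{eq:M} by a much larger class.

\begin{Def}\label{def:pi}
A scheme is \emph{phase-insensitive} if the operation of every sample is an instrument with countably many Kraus operators, all of them weighted shifts.
\end{Def}

These are the operations available without a phase reference, that is, those commuting with the rotations $e^{i\varphi\bN}$~\cite{gour}. They include perfect measurements of any function of $\bN$, number-dependent phase gates, and number-selective addition or removal of any number of photons.

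A \emph{history} is a list of all the Kraus indices, observed or not. It determines a vector $\sum_n\psi_n\otimes\ket n$ in $\CC^d\otimes\mathcal H$. For a phase-insensitive scheme, $\|\psi_n\|^2$ is the joint probability of that history and of the photon number $n$ in a classical process, namely the one obtained by measuring $\bN$ just after the encoding. Indeed, a weighted shift never maps two Fock states to the same one. The symbols $\PP$ and $\EE$ refer to this process. Note that a history determines all the changes of the photon number.

\section{STORAGE OF QUANTUM INFORMATION}\label{sec:results}

\subsection{Single-photon corrections}

Fix a delay $D\in\NN$, and let $z_i$ be the reading of period $2i$, with $z_i=0$ for $i<0$. The feedback law is
\begin{equation}\label{eq:law}
u_{2i}=0,\qquad u_{2i+1}=z_{i-D}.
\end{equation}
The readings of odd periods are ignored. Given an integer $S\ge1$ and a constant $\lambda>0$, take
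\begin{equation}\label{eq:param}
\begin{gathered}
\nb=\lceil\lambda/\kappa\rceil,\qquad \theta_0=\pi/(2\sqrt{\nb}),\\
\phi_0=4\pi/S,\qquad \phi_R=\pi/2-\nb\phi_0 .
\end{gathered}
\end{equation}

Let $K\ge1$ be an integer, and let $\varpi$ be the law of the sum of $2K+1$ independent uniform variables on $\{0,\dots,d-1\}$. It is supported in $[0,3Kd]$. The encoder is the isometry
\begin{equation}\label{eq:code}
\ket\mu\mapsto\sum_{\ell\equiv\mu\ (\mathrm{mod}\ d)}\sqrt{d\,\varpi(\ell)}\,\ket{\nb+S\ell}.
\end{equation}
Denote by $\mathcal P_K\subset L^2(\varpi)$ the polynomials of degree at most $K$. The following property of binomial codes is known~\cite{michael}, and its proof is recalled in Appendix~\ref{app:code}.

\begin{lem}\label{lem:code}
The map $U:\ket\mu\otimes f\mapsto\sum_{\ell\equiv\mu}f(\ell)\sqrt{d\,\varpi(\ell)}\ket\ell$ is an isometry on $\CC^d\otimes\mathcal P_K$.
\end{lem}

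The decoder writes $n=\nb+S\ell+x$ with $-S/2<x\le S/2$, and measures $x$. It then applies $U^\dag$ to the variable $\ell$ and discards the factor $\mathcal P_K$. Outside the range of $U$ it acts arbitrarily. It does not use the readings.

\begin{thm}\label{thm:ach}
There are constants $\lambda,c,C>0$, depending only on $q,v_g,v_e,D$, with the following property. Let $d\ge2$, $S\ge1$ and $1\le K\le T$ be integers such that
\begin{equation}\label{eq:cond}
\kappa\,d\,S\sqrt{KT}\le c .
\end{equation}
Then, in the model \eqref{eq:M}--\eqref{eq:relax}, the scheme \eqref{eq:law}--\eqref{eq:code} satisfies
\[
1-F\le CTe^{-cS}+2^{-K}.
\]
\end{thm}

The proof has two steps.

\noindent\textbf{First Step.} The feedback keeps the total change of the photon number within $\pm S/8$, except with probability $CTe^{-cS}$.

\noindent\textbf{Second Step.} On the remaining histories, the back-action is a holomorphic function of $\ell$. It is therefore exponentially close to a polynomial, which the decoder corrects.

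Put $X=1/(\kappa d\sqrt T)$. If $T\ge1/\kappa$, then $X\le\sqrt T$, and one may take $S=K=\lfloor(cX)^{2/3}\rfloor$. With new constants, this gives
\begin{equation}\label{eq:stretch}
1-F\le CT\exp(-cX^{2/3}),
\end{equation}
the bound being trivial when that integer is zero. For example, a qubit stored during $T=\lceil\kappa^{-a}\rceil$ periods, with $1\le a<2$, has error at most $\exp(-c\kappa^{-(2-a)/3})$ for small $\kappa$.

\subsection{General phase-insensitive feedback}

\begin{thm}\label{thm:free}
For each $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$, such that every phase-insensitive scheme satisfies
\[
F\le\epsilon+\frac1d+\frac{C}{\kappa d\sqrt T}
\]
for all $\kappa\in(0,1/2]$, $T\ge1$ and $d\ge2$.
\end{thm}

No energy bound is assumed here, and the samples and detectors may be perfect. The restriction to phase-insensitive schemes is essential. Indeed, a binomial code with its full recovery applied in every period has an error per period of arbitrarily high order in $\kappa$~\cite{michael}. Theorem~\ref{thm:free} shows that any such improvement beyond the second order requires a phase reference.

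Now consider the following hypotheses.
\begin{itemize}
\item[(H1)] Each sample is empty with probability $q>0$, independently of the past. The controller may be told when this happens.
\item[(H2)] The Kraus operators of each sample satisfy $\sum\bM^\dag\bN\bM\le\bN+\Gamma$, for a constant $\Gamma\ge0$.
\item[(H3)] For a maximally mixed input, the encoded state has mean photon number at most $\kappa^{-1}e^{(1-\beta)\kappa T/4}$.
\end{itemize}
When $q>0$, the scheme of Theorem~\ref{thm:ach} satisfies all three, with $\Gamma=1$ (see \eqref{eq:range} below).

\begin{thm}\label{thm:log}
For each $\epsilon>0$ there are $C,\kappa_0>0$, depending only on $\epsilon,q,\beta,\Gamma$, such that every phase-insensitive scheme obeying (H1)--(H3) satisfies
\[
F\le\epsilon+\frac1d+\frac{C}{\kappa d\sqrt T\log T}
\]
for all $\kappa\le\kappa_0$, $T\ge1/\kappa$ and $d\ge2$.
\end{thm}

Taking $K$ constant and $S$ proportional to $\log T$ in Theorem~\ref{thm:ach}, one obtains matching bounds.

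\begin{cor}\label{cor}
Fix $q>0$, $\beta,v_g,v_e,D$, $\Gamma\ge1$ and $\epsilon\in(0,1/2)$. There are $c,C,\kappa_0>0$ such that, for $\kappa\le\kappa_0$, $T\ge1/\kappa$ and $d\ge2$:
\begin{itemize}
\item if $\kappa d\sqrt T\log T\le c$, the law \eqref{eq:law} achieves $F\ge1-\epsilon$;
\item if $\kappa d\sqrt T\log T\ge C$, no phase-insensitive scheme obeying (H1)--(H3) does so.
\end{itemize}
In particular, the optimal lifetime of a qubit in this class has order $\kappa^{-2}/\log^2(1/\kappa)$.
\end{cor}

\section{PROOF OF THEOREM~\ref{thm:ach}}\label{sec:p1}

Let $x$ be the sum of the shifts in the history so far. A field started in $\ket{\nb+S\ell}$ then has $n=\nb+S\ell+x$ photons. Call a history \emph{good} if $|x|\le S/8$ after every sub-step.

By \eqref{eq:param}, the two amplitudes of a probe are the cosine and the sine of $\pi/4+2\pi x/S$. They do not depend on $\ell$, not even through a sign. With $p=1-q$ and $\sigma=\sin(4\pi x/S)$, the mean reading of a probe is
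\[
\tfrac p2\big[v_g(1-\sigma)-v_e(1+\sigma)\big].
\]
It equals $-pv_e$ at $x=S/8$ and $pv_g$ at $x=-S/8$. By continuity, there are $\alpha\in(0,1]$ and $b_0\in(0,1/8)$, independent of $S$, such that the mean reading is at most $-\alpha$ for $b_0S\le x\le S/8$, and at least $\alpha$ for $-S/8\le x\le-b_0S$. Set
\[
\xi=\frac{p\alpha}{16},\qquad \lambda=\frac{p\alpha}{400},\qquad c=\min\Big\{\frac{\lambda p\alpha}{32},\ \xi\big(\tfrac18-b_0\big)\Big\}.
\]
Since $K\le T$, condition \eqref{eq:cond} gives $KdS\le c\nb/\lambda\le\nb/32$, and also $\kappa\le c\le\lambda$. Hence, for $0\le\ell\le3Kd$ and $|x|\le S/8$,
\begin{equation}\label{eq:range}
|n-\nb|+1\le4KdS\le\frac{4c\,\nb}{\lambda},\qquad \kappa(n+1)\le4\lambda .
\end{equation}

\noindent\textbf{Proof of the First Step:}\\
Fix $\ell\in[0,3Kd]$. We use an exponential drift argument, as in~\cite{hajek}, with a correction for the delay. Let $Z$ be $x$ plus $p/2$ times the sum of the readings $z_i$ already obtained and not yet used in \eqref{eq:law}. Then $|Z-x|\le D+1$. Freeze $Z$ at time $T$, or at the first sub-step after which $|x|>S/8$ if this comes earlier.

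Consider a \emph{round}, formed by the periods $2i$ and $2i+1$, and denote by $\Delta Z$ the increment of $Z$ in one sub-step. Recall that $\EE e^{\xi Y}\le\exp(\xi\,\EE Y+\xi^2)$ when $|Y|\le1$. Conditionally on the past, the following bounds hold.
\begin{itemize}
\item For the probe, $\Delta Z=pz_i/2$. Thus $\EE e^{\xi\Delta Z}\le e^\xi$ in all cases, and $\EE e^{\xi\Delta Z}\le\exp(-\xi p\alpha/2+\xi^2)$ if $x\ge b_0S$.
\item For the sample with input $u=z_{i-D}$, the increment is the shift minus $pu/2$. The mean shift is $pu\sin^2w$, where $w=\frac\pi4\sqrt{n/\nb}$ or $w=\frac\pi4\sqrt{(n+1)/\nb}$. By \eqref{eq:range}, $|\sin^2w-\frac12|\le4c/\lambda$. Thus $\EE e^{\xi\Delta Z}\le\exp(4\xi c/\lambda+\xi^2)$.
\item For a loss, $\EE e^{\xi|\Delta Z|}=(1-\kappa+\kappa e^\xi)^n\le e^{8\lambda\xi}$.
\item For a gain, $\EE e^{\xi|\Delta Z|}=\big(\frac{1-\beta\kappa}{1-\beta\kappa e^\xi}\big)^{n+1}\le e^{16\lambda\xi}$.
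\end{itemize}
The last three bounds are at least $1$, so they remain valid if $Z$ freezes during the round. Our choice of constants gives
\[
-p\alpha/2+2\xi+4c/\lambda+48\lambda\le0 .
\]
Therefore $e^{\xi Z}$ does not increase in conditional mean over a round that starts with $x\ge b_0S$. If a round starts unfrozen with $x<b_0S$, then the conditional mean of $e^{\xi Z}$ at its end is at most $Ce^{\xi b_0S}$. Summing over the rounds, the final value satisfies $\EE e^{\xi Z}\le1+CTe^{\xi b_0S}$.

An exit through $x>S/8$ forces $Z\ge S/8-D-1$. By Markov's inequality, it has probability at most $CTe^{-cS}$. The same argument applies to $-Z$. Thus, uniformly in $\ell$,
\begin{equation}\label{eq:exit}
\PP(\text{the history is not good})\le CTe^{-cS}.
\end{equation}

\noindent\textbf{Proof of the Second Step:}\\
There are finitely many good histories $\omega$. Each of them maps $\ket{\nb+S\ell}$ to $k_\omega(\ell)\ket{\nb+S\ell+x}$, where $k_\omega(\ell)$ is a product of one amplitude per sub-step.

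We extend $k_\omega$ to the complex disc $|\zeta|\le6Kd$. In the amplitudes of resonant atoms, losses and gains, replace $n$ by $\nu=\nb+S\zeta+x$. Leave the other factors unchanged, since they do not depend on $\ell$. On this disc $|\nu-\nb|+1\le\nb/4$, and in a good history each loss or gain has $j\le S/4$. The linear factors $\nu\pm i$ of the binomial coefficients in \eqref{eq:relax} therefore have real part at least $\nb/2$. With the principal square root of each factor, $k_\omega$ is holomorphic near the closed disc.

Write $\nu=\nu'+\mathrm{i}\nu''$ and $t=2(\nu''/\nb)^2\le1/8$. Each linear factor has modulus at most $e^t$ times its real part. We bound the sum of the squared moduli over the possible outcomes of one sub-step.
\begin{itemize}
\item For a loss, this sum is at most
\[
\sum_{j\le S/4}\tbinom{\nu'}{j}(\kappa e^t)^j(1-\kappa)^{\nu'-j}\le(1-\kappa+\kappa e^t)^{\nu'}\le e^{2t}.
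\]
The first inequality is Taylor's formula, whose remainder is positive because $\nu'>S/4$. The second one uses $\kappa(\nu'+1)\le4\lambda\le1$.
\item For a gain, it is at most $\big(\frac{1-\beta\kappa}{1-\beta\kappa e^t}\big)^{\nu'+1}\le e^{4t}$.
\item For a resonant atom, the complex angle $w$ satisfies $|\operatorname{Im}w|\le|\nu''|/\nb$. Hence $|\cos w|^2+|\sin w|^2=\cosh(2\operatorname{Im}w)\le e^t$.
\end{itemize}
Probes, empty samples and readings contribute sums equal to $1$. Now sum over the good histories, starting from the last sub-step. Using $|\nu''|\le6KdS$, \eqref{eq:cond} and $c/\lambda\le1/32$, one finds
\[
\sum_{\omega\ \mathrm{good}}|k_\omega(\zeta)|^2\le e^{7Tt}\le e^{504\,Kc^2/\lambda^2}\le2^K .
\]
Let $f_\omega$ be the Taylor polynomial of $k_\omega$ at $0$, of degree $K$. Apply Cauchy's estimates to the vector-valued function $(k_\omega)_\omega$. Since $0\le\ell\le3Kd$ lies within half of the radius,
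\begin{equation}\label{eq:taylor}
\sum_{\omega\ \mathrm{good}}|k_\omega(\ell)-f_\omega(\ell)|^2\le2^K\Big(\sum_{i>K}2^{-i}\Big)^2=2^{-K}.
\end{equation}

In a good history the decoder finds the true value of $x$. It is left with the vector
\[
\chi_\omega=\sum_\ell k_\omega(\ell)\sqrt{\varpi(\ell)}\,\ket{\ell\bmod d}\otimes\ket\ell .
\]
By Lemma~\ref{lem:code}, this history contributes to $F$ at least the squared norm of the projection of $\chi_\omega$ on $(I\otimes U)(\Phi\otimes\mathcal P_K)$. That subspace contains the vector obtained from $\chi_\omega$ by replacing $k_\omega$ with $f_\omega$. Consequently,
\[
F\ge\sum_\ell\varpi(\ell)\sum_{\omega\ \mathrm{good}}\Big(|k_\omega(\ell)|^2-|k_\omega(\ell)-f_\omega(\ell)|^2\Big).
\]
Together with \eqref{eq:exit} and \eqref{eq:taylor}, this proves Theorem~\ref{thm:ach}.

\section{PROOF OF THEOREM~\ref{thm:free}}\label{sec:p2}

Both upper bounds single out one loss, which takes the photon number from $n$ to $m$. The controller does not know $n-m$. We show that, given the rest of the history, the amplitude of this loss is close to a matrix of low rank. The next lemma, proved in Appendix~\ref{app:rank}, converts this into a bound on $F$.

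\begin{lem}\label{lem:rank}
For each $a$ in a countable set, let there be given vectors $\psi_{a,n}\in\CC^d$ ($n\in\NN$), a weighted shift $\bV_a$ and a channel $\mathcal D_a$ from $\mathcal H$ to $\CC^d$. For an array $A=(A_a(n,m))_{a,n,m}$, define
\begin{align*}
\chi_{a,j}&=\sum_{n-m=j}A_a(n,m)\,\psi_{a,n}\otimes\bV_a\ket m,\qquad j\in\mathbb Z,\\
\|A\|^2&=\sum_{a,n,m}|A_a(n,m)|^2\,\|\psi_{a,n}\|^2\,\|\bV_a\ket m\|^2,\\
F(A)&=\sum_{a,j}\bra\Phi(\mathrm{id}\otimes\mathcal D_a)(\ket{\chi_{a,j}}\bra{\chi_{a,j}})\ket\Phi .
\end{align*}
If $\|A\|\le1$ and every matrix $A'_a$ has rank at most $r$, then $F(A)\le r/d+8\|A-A'\|$.
\end{lem}

We also need some facts on the binomial law, proved in Appendix~\ref{app:bin}.

\begin{lem}\label{lem:bin}
Let $0<\gamma\le1/2$. Put $b(n,m)=\Bin(n,\gamma;n-m)^{1/2}$ for $0\le m\le n$, and $b(n,m)=0$ for $m>n$.
\begin{itemize}
\item[(i)] Cut the integers into cells of $h$ consecutive points, and let $n^\sharp$ be the largest point of the cell of $n$. Then both $\sum_m|b(n^\sharp,m)-b(n,m)|^2$ and $\sum_m|b(n,m^\sharp)-b(n,m)|^2$ are at most $4(h-1)^2/(\gamma(n+1))$.
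\item[(ii)] If $i$ has law $\Bin(n',\gamma;\cdot)$ and $n=n'-i$, then $\EE[i/(n+1)]\le2\gamma$ and $\EE[(\gamma n/(1+i))^2]\le2$.
\end{itemize}
\end{lem}

Finally, loss counts give estimates of the photon number. Consider a set $I$ of $k$ losses of probability $\gamma$. Let $j_t$ be their counts, and $n_t$ the photon numbers just before them. If the differences $n_t-n$ are known, then so is
\begin{equation}\label{eq:est}
\hat n=\frac1k\sum_{t\in I}\Big(\frac{j_t}\gamma-(n_t-n)\Big)=n+\frac{Y_I}{k\gamma},
\end{equation}
where $Y_I=\sum_{t\in I}(j_t-\gamma n_t)$. If the membership of each $t$ in $I$ is decided before that loss, then $Y_I$ is a sum of martingale differences, with conditional variances at most $\gamma n_t$.

Fix $\delta\in(0,1)$. The proof has two steps.

\noindent\textbf{First Step: choice of the loss and of an estimate.}\\
Let $M=\lceil1/\delta\rceil$. Write each loss channel as $2M$ successive losses of probability $\gamma$, where $(1-\gamma)^{2M}=1-\kappa$. Then $\kappa/(2M)\le\gamma\le1/2$. Group these losses into consecutive pairs $t=1,\dots,T'$, with $T'=MT$. Let $i_t$ and $j_t$ be the two counts of the pair $t$, and let $n_t$ be the photon number between them. The \emph{level} of this pair is $s_t=\lfloor\log_2(1+i_t)\rfloor$.

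Draw two indices $\tau_1,\tau_2$ uniformly, independently of each other and of the process. They coincide with probability at most $\delta$, and we count this as a failure. Otherwise, let $\tau^+$ be the one of larger level ($\tau_1$ in case of a tie), and let $\tau^-$ be the other. Put
\[
s=s_{\tau^-},\quad \Delta=s_{\tau^+}-s,\quad x_\Delta=\delta T'2^{-\Delta/4},\quad k=\lceil x_\Delta\rceil .
\]
Let $a$ be the whole history, including $\tau_1,\tau_2$, with only $j_{\tau^+}$ omitted. Write $n=n_{\tau^+}$ and $m=n-j_{\tau^+}$.

The set $\mathcal T=\{t\ge\tau^-:t\ne\tau^+,\ s_t=s\}$ contains $\tau^-$. We claim that
\begin{equation}\label{eq:enough}
\PP(|\mathcal T|<2k-1)\le38\delta .
\end{equation}
Indeed, this event forces $k\ge2$, so $x_\Delta>1$. Then $\tau^-$ is among the last $2k-1\le3x_\Delta$ indices of level $s_{\tau^+}-\Delta$. Given the process and one of the two random indices, the other one has this property, for some $\Delta\ge0$, with probability at most $\sum_\Delta3x_\Delta/T'\le19\delta$. Exchanging their roles gives \eqref{eq:enough}.

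If $|\mathcal T|\ge2k-1$, there are two cases.
\begin{itemize}
\item[(P)] At least $k$ elements of $\mathcal T$ precede $\tau^+$. Let $I$ be the first $k$ of them. Then $a$ determines $n_t-n$ for $t\in I$, and \eqref{eq:est} estimates $n$.
\item[(F)] Otherwise, let $I$ be the first $k$ elements of $\mathcal T$ that follow $\tau^+$. Then $a$ determines $n_t-m$ for $t\in I$, and the same formula estimates $m$.
\end{itemize}
In both cases call the estimate $\hat n$. Its error is $Y_I/(k\gamma)$.

The choice of $I$ anticipates the future, so we use a union bound. Fix $\tau_1,\tau_2$ and an integer $\Delta\ge0$, which fixes $k$. Let $(\tau,\tau')$ be one of the two orderings of $(\tau_1,\tau_2)$. Let $I'$ consist of the first $k$ indices $t\ge\tau$ with $s_t=s_\tau$, or of all of them if there are fewer. We do this with and without the additional condition $t>\tau'$. This defines four sets, and $I$ is one of them for the actual value of $\Delta$.

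For each of these sets, membership of $t$ is decided before $j_t$ is drawn. Moreover, $2^{-s_\tau}\le2/(1+i_t)$ for $t\in I'$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:bin}(ii),
\[
\EE\big[2^{-s_\tau}Y_{I'}^2\big]\le2\,\EE\sum_{t\in I'}\frac{\gamma n_t}{1+i_t}\le3\sqrt{kT'} .
\]
Hence the event $2^{-s_\tau}Y_{I'}^2>\delta^{-4}2^\Delta k^2/T'$ has probability at most
\[
3\delta^42^{-\Delta}(T'/k)^{3/2}\le3\delta\,2^{-5\Delta/8}.
\]
Sum over $\Delta$ and over the four sets. Outside a further event of probability at most $35\delta$, the error of $\hat n$ is at most
\[
W=\frac{2^{s_{\tau^+}/2}}{\delta^2\gamma\sqrt{T'}} .
\]

\noindent\textbf{Second Step: approximation by a matrix of low rank.}\\
For $\tau\in\{\tau_1,\tau_2\}$, once $i_\tau$ is known, cut the integers into cells of length $h_\tau=\lceil\delta2^{s_\tau/2}\rceil$ with a uniformly random offset. The offsets are added to $a$ and have no influence on the process. From now on we use the cells of $\tau^+$, of length $h$.

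The mean number of cell boundaries between the integers of $[\hat n-W,\hat n+W]$ is at most $2W/h$. So, except with probability $\delta$, these integers meet at most
\[
1+\frac{2W}{\delta h}\le r:=1+\frac{4\sqrt M}{\delta^4\kappa\sqrt T}
\]
cells. All the failures considered so far have total probability at most $75\delta$.

In Lemma~\ref{lem:rank}, let $\sum_n\psi_{a,n}\otimes\ket n$ be the vector just before the omitted loss. Let $\bV_a$ be the product of the later Kraus operators. Square roots of the probabilities of our random choices are included in these two objects. Let $\mathcal D_a$ be the decoder, which does not depend on $j_{\tau^+}$. With $A_a=b$, one has $F=F(A)$ and $\|A\|=1$. Define
\[
A'_a(n,m)=\begin{cases}
b(n^\sharp,m)\,\mathbf 1_{|n-\hat n|\le W}&\text{in case (P)},\\
b(n,m^\sharp)\,\mathbf 1_{|m-\hat n|\le W}&\text{in case (F)}.
\end{cases}
\]
Set $A'_a=0$ instead if $\tau_1=\tau_2$, if $|\mathcal T|<2k-1$, or if the interval meets more than $r$ cells. Each $A'_a$ has at most $r$ distinct nonzero rows, or at most $r$ distinct nonzero columns. Its rank is thus at most $r$.

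The failures contribute at most $75\delta$ to $\|A-A'\|^2$. The remaining contribution comes from the replacement of $n$ by $n^\sharp$, or of $m$ by $m^\sharp$. It splits into four parts, according to whether $\tau^+$ is $\tau_1$ or $\tau_2$, and to the case (P) or (F).

Consider a part with $\tau^+=\tau$. We enlarge it by summing over all the histories with $j_\tau$ omitted. The cells of $\tau$ depend only on the earlier history, and $\sum\bV_a^\dag\bV_a$ over the later history is the identity. Also $(h_\tau-1)^2\le2\delta^2i_\tau$, because $h_\tau=1$ when $i_\tau=0$. By Lemma~\ref{lem:bin}, this part is at most
\[
\EE\,\frac{4(h_\tau-1)^2}{\gamma(n_\tau+1)}\le\frac{8\delta^2}{\gamma}\,\EE\,\frac{i_\tau}{n_\tau+1}\le16\delta^2 .
\]
Lemma~\ref{lem:rank} now gives $F\le r/d+8(75\delta+64\delta^2)^{1/2}$. Choosing $\delta$ small proves Theorem~\ref{thm:free}.

\section{PROOF OF THEOREM~\ref{thm:log}}\label{sec:p3}

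The additional logarithm comes from runs of empty samples, during which the controller cannot follow the losses. Fix a small $\delta>0$. In this section, constants may depend on $\delta,q,\beta,\Gamma$. We take $\kappa_0$ small, so that $T$ is as large as needed.

Include the first $\lfloor T/2\rfloor$ periods in the encoder. By (H2), (H3) and Appendix~\ref{app:relax}, the mean photon number is from then on at most $\Lambda/\kappa$, for a constant $\Lambda\ge1$. If more than $\kappa^{-2}$ periods remain, keep $\lfloor\kappa^{-2}\rfloor$ of them and include the others in the decoder. For that duration, the last term of the desired bound is $O(1/\log(1/\kappa))$, and it can be absorbed in $\epsilon$. After renaming the duration, we may thus assume that
\begin{equation}\label{eq:reduce}
\frac1{2\kappa}\le T\le\frac1{\kappa^2},\qquad \EE\,n\le\frac\Lambda\kappa\ \text{ at all times.}
\end{equation}

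\noindent\textbf{First Step: estimates adapted to the energy.}\\
Apply \eqref{eq:est}, with $\gamma=\kappa$, to the first $\lfloor T/2\rfloor$ periods. The mean square error is at most $\Lambda/(\kappa^2\lfloor T/2\rfloor)$. Update this estimate by the later shifts, and let $\tilde n$ be the nearest non-negative integer. By Chebyshev's inequality, there is an event $\mathcal E$ of probability at least $1-\delta$, determined by these periods, on which at all later times
\[
|\tilde n-n|\le W_*:=\frac{C}{\kappa\sqrt T}.
\]

Let $M=2^R$ be the largest power of two not exceeding $c_0\log T$, where $c_0$ is fixed below. Cut the remaining time into $B\ge T/(3M)$ blocks of $M$ periods, with a possible remainder. Put $\Lambda_1=2\Lambda/\delta$. A block that starts with $\kappa\tilde n\le\Lambda_1$ has a \emph{class} $\rho$, which is the largest $\rho\in\{0,\dots,R\}$ such that $\kappa\tilde n\le\Lambda_116^{-\rho}$. The first $B_\rho=\lceil2^{-\rho}B/16\rceil$ blocks of class $\rho$ are \emph{training} blocks. The later ones are \emph{eligible}.

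By \eqref{eq:reduce} and Markov's inequality, with probability at least $1-2\delta$, at least half of the blocks start with $\kappa n\le\Lambda/\delta$. On $\mathcal E$, these blocks have a class. Since $\sum_\rho B_\rho\le B/4$, at least $B/4$ blocks are then eligible.

Consider a training block of class $\rho$. On $\mathcal E$, given the past at its start, the mean photon number before each of its losses is at most
\[
\tilde n+W_*+(\Gamma+1)M\le2\Lambda_116^{-\rho}/\kappa .
\]
Here we used (H2), $16^\rho\le M^4$ and $1/\kappa\ge\sqrt T$. The sum $Y$ in \eqref{eq:est} over all the training blocks of class $\rho$ therefore satisfies $\EE[Y^2\mathbf 1_{\mathcal E}]\le2\Lambda_116^{-\rho}MB_\rho$.

When these $B_\rho$ blocks are completed, they give an estimate $\hat n_\rho$, which we update by the later shifts. Its error is $Y/(\kappa MB_\rho)$, and the mean square of this quantity on $\mathcal E$ is at most $C8^{-\rho}/(\kappa^2T)$. So, with $C'$ large enough, the error exceeds
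\[
W_\rho:=\frac{C'2^{-\rho}}{\kappa\sqrt T}
\]
on a part of $\mathcal E$ of probability at most $\delta2^{-\rho}$. At the start of an eligible block of class $\rho$, define the interval
\[
\mathcal G=\{n\in\NN:\ |n-\tilde n|\le W_*,\ |n-\hat n_\rho|\le W_\rho\}.
\]
Except with probability $3\delta$, one has $n\in\mathcal G$ at the start of every eligible block.

\noindent\textbf{Second Step: a loss with almost uniform count.}\\
With probability $q^M$, all the samples of an eligible block are empty. In that case we describe its $M$ relaxations as a single one, with parameter $\kappa_M$, and we record only the total loss and gain counts. By Appendix~\ref{app:relax},
\[
(1-\beta)M\kappa/2\le\kappa_M\le2M\kappa .
\]
Let $\rho$ be the class of the block, $J=2^{-\rho}M$ and $p_0=T^{-1/2}$. If the loss count $j$ is smaller than $J$, we \emph{mark} the block with probability
\[
w_j=\frac{p_0}{q^MJ\,\Bin(\tilde n,\kappa_M;j)} .
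\]
Marks are not shown to the controller and do not affect the process.

We check that $w_j\le1$. First, $(1-\kappa_M)^{\tilde n-j}\ge e^{-4\Lambda_1M}$. If $1\le j<J$, then $\rho<R$, so $\kappa\tilde n>\Lambda_116^{-\rho-1}$. In particular,
\begin{equation}\label{eq:nlarge}
\tilde n\ge\frac{1}{\kappa M^4}\ge\frac{\sqrt T}{M^4}.
\end{equation}
For some constant $c_1\in(0,1]$, it follows that
\[
\tbinom{\tilde n}{j}\kappa_M^j\ge\Big(\frac{\tilde n\kappa_M}{M}\Big)^j\ge(c_116^{-\rho})^{2^{-\rho}M}\ge e^{-CM}.
\]
Thus $\Bin(\tilde n,\kappa_M;j)\ge e^{-C_1M}$ for all $j<J$, where $C_1$ does not depend on $c_0$. Choose $c_0$ so small that $q^Me^{-C_1M}\ge T^{-1/2}$. Then $w_j\le1$.

For $|n-\tilde n|\le W_*$ and $j<J$, one has
\begin{equation}\label{eq:ratio}
\begin{aligned}
\frac{\Bin(n,\kappa_M;j)}{\Bin(\tilde n,\kappa_M;j)}
&=(1-\kappa_M)^{n-\tilde n}\prod_{i<j}\frac{n-i}{\tilde n-i}\\
&=1+O(M^5/\sqrt T),
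\end{aligned}
\end{equation}
where \eqref{eq:nlarge} is needed only if $j\ge1$. For large $T$, this ratio lies in $[1-\delta,1+\delta]$. On $\mathcal E$, each eligible block is therefore marked with conditional probability at least $p_0/2$. Since $(1-p_0/2)^{B/4}\to0$, the probability that no block is marked is at most $4\delta$.

We apply Lemma~\ref{lem:rank} to the first marked block. Let $a$ range over the histories that end at the start of an eligible block and contain no mark. Let $\sum_n\psi_{a,n}\otimes\ket n$ be the corresponding vector, and let $\bV_a$ be the identity. The channel $\mathcal D_a$ consists of the gain of this empty block, all the later periods and the decoder. It does not depend on the loss count. With $j=n-m$, put
\[
A_a(n,m)=\big[q^Mw_j\Bin(n,\kappa_M;j)\big]^{1/2}\,\mathbf 1_{0\le j<J}.
\]
Then $\|A\|^2$ is the probability that some block is marked, and $F\le4\delta+F(A)$.

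Starting from its left end, cut $\mathcal G$ into cells of length $h=\lceil\delta J\rceil$, the last of which may extend beyond $\mathcal G$. Define
\begin{align*}
A''_a(n,m)&=\sqrt{p_0/J}\;\mathbf 1_{n\in\mathcal G}\,\mathbf 1_{0\le n-m<J},\\
A'_a(n,m)&=\sqrt{p_0/J}\;\mathbf 1_{n\in\mathcal G}\,\mathbf 1_{0\le n^\sharp-m<J}.
\end{align*}
Every $n\in\mathcal G$ is at least $J-1$, by \eqref{eq:nlarge} or because $J=1$. So each nonzero row of $A''_a$ or $A'_a$ has exactly $J$ nonzero entries.

The First Step gives $\|A-A\mathbf 1_{n\in\mathcal G}\|^2\le3\delta$. By \eqref{eq:ratio}, $\|A''\|\le2$ and $\|A\mathbf 1_{n\in\mathcal G}-A''\|\le2\delta$. Corresponding rows of $A''_a$ and $A'_a$ differ in at most $2(h-1)\le2\delta J$ entries, so $\|A''-A'\|^2\le8\delta$. Altogether, $\|A-A'\|\le7\sqrt\delta$.

The rank of $A'_a$ is at most the number of cells, hence at most
\[
1+\frac{2W_\rho}{\delta J}=1+\frac{2C'}{\delta\,\kappa\sqrt T\,M}.
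\]
The class has cancelled from this bound, and $M\ge\frac12c_0\log T$. Lemma~\ref{lem:rank} gives
\[
F\le4\delta+56\sqrt\delta+\frac1d+\frac{C}{\kappa d\sqrt T\log T}.
\]
Choosing $\delta$ small proves Theorem~\ref{thm:log}.

\section{CONCLUDING REMARKS}\label{sec:concl}

With a rational phase shift, the three inputs of~\cite{zhou,silveira} give an error-corrected quantum memory. Its lifetime is quadratic in that of the bare cavity, up to logarithms. No phase-insensitive controller with classical memory can exceed the quadratic order, and under (H1)--(H3) none can improve on the law \eqref{eq:law} by more than a constant factor.

The results are asymptotic in $\kappa$, and the constants were not optimized. The scheme uses of order $1/\kappa$ photons, and we claim no gain at the parameter values of~\cite{zhou}. Theorem~\ref{thm:ach} does not cover two-atom samples, an error in $\phi_0$, or fluctuations of the cavity frequency.

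Two mathematical questions remain. We have not shown that the exponent $2/3$ in \eqref{eq:stretch} is optimal. Also, without (H1)--(H3), Theorems~\ref{thm:ach} and~\ref{thm:free} leave a factor $\log T$ between the bounds on the stored dimension.

\appendix

\subsection{Properties of the relaxation channel}\label{app:relax}

Thermal relaxation with transmissivity $\eta$ is a pure loss followed by a quantum-limited amplifier, and these two channels have the Kraus operators \eqref{eq:relax}; see~\cite{ivan}. In our parameters, $\eta=(1-\kappa)/(1-\beta\kappa)$. Hence
\[
(1-\beta)\kappa\le1-\eta=\frac{(1-\beta)\kappa}{1-\beta\kappa}\le\kappa .
\]
Relaxation takes a mean photon number $n$ to $\eta n+\beta\kappa/(1-\beta\kappa)\le\eta n+1$. Under (H2), the mean after $k$ periods is thus at most $\eta^k$ times its initial value, plus $(\Gamma+1)/(1-\eta)$.

At a given temperature, transmissivities multiply under composition. So $M$ successive relaxations have the form \eqref{eq:relax}, with the same $\beta$ and with
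\[
\kappa_M=\frac{1-\eta^M}{1-\beta\eta^M}.
\]
This gives $\kappa_M\le M(1-\eta)/(1-\beta)\le2M\kappa$. If $M\kappa\le1$, it also gives $\kappa_M\ge1-\eta^M\ge M(1-\eta)/2$.

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

The generating function of $\varpi$ is $\big((1+z+\dots+z^{d-1})/d\big)^{2K+1}$. It has a zero of order $2K+1$ at every $d$-th root of unity $z\ne1$. At such a root, $\sum_\ell\varpi(\ell)f(\ell)z^\ell=0$ for every polynomial $f$ of degree at most $2K$. Fourier inversion modulo $d$ gives, for each $\mu$,
\[
d\sum_{\ell\equiv\mu}\varpi(\ell)f(\ell)=\sum_\ell\varpi(\ell)f(\ell).
\]
Apply this to $f=\overline{f_1}f_2$, with $f_1,f_2\in\mathcal P_K$. Since different values of $\mu$ give disjoint supports, $U$ preserves inner products.

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Write $F(A)=\sum_{a,j}\bra{\chi_{a,j}}Q_a\ket{\chi_{a,j}}$, where $Q_a=(\mathrm{id}\otimes\mathcal D_a^*)(\ket\Phi\bra\Phi)$ lies between $0$ and the identity. Since $\bV_a$ is a weighted shift, $\sum_{a,j}\|\chi_{a,j}\|^2=\|A\|^2$. So $\sqrt{F(\cdot)}$ is a seminorm dominated by $\|\cdot\|$.

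We claim that $F(A')\le(r/d)\|A'\|^2$. By truncating rows and columns, we may assume that each $A'_a$ has finitely many nonzero entries. The vector
\begin{align*}
\chi'_a(\varphi)&=\sum_je^{\mathrm{i}j\varphi}\chi'_{a,j}\\
&=\sum_{n,m}A'_a(n,m)\,e^{\mathrm{i}n\varphi}\psi_{a,n}\otimes e^{-\mathrm{i}m\varphi}\bV_a\ket m
\end{align*}
has Schmidt rank at most $r$. Applying a Kraus operator of $\mathcal D_a$ cannot increase this rank. Moreover, a vector $v$ of Schmidt rank at most $r$ satisfies $|\langle\Phi|v\rangle|^2\le(r/d)\|v\|^2$, by the Cauchy--Schwarz inequality on its Schmidt coefficients (see~\cite{terhal}). Therefore
\[
\bra{\chi'_a(\varphi)}Q_a\ket{\chi'_a(\varphi)}\le\frac rd\,\|\chi'_a(\varphi)\|^2 .
\]
Averaging over $\varphi\in[0,2\pi)$ and summing over $a$ proves the claim.

Let $e=\|A-A'\|$. If $e\ge1$ or $r\ge d$, the lemma is trivial. Otherwise, $\sqrt{F(A)}\le e+(1+e)\sqrt{r/d}\le\sqrt{r/d}+2e$, and squaring gives the result.

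\subsection{Proof of Lemma~\ref{lem:bin}}\label{app:bin}

\noindent\textbf{Proof of (i):} Let $P=\Bin(n,\theta;\cdot)$ and $Q=\Bin(n+1,\theta;\cdot)$. Their ratio is $P(j)/Q(j)=(n+1-j)/((n+1)(1-\theta))$. Computing its variance under $Q$ yields
\[
\sum_j\big(\sqrt P-\sqrt Q\big)^2\le\sum_j\frac{(P-Q)^2}{Q}=\frac{\theta}{(n+1)(1-\theta)} .
\]
Take $\theta=1-\gamma$, and then $\theta=\gamma$. It follows that both
\[
\sum_m|b(n+1,m)-b(n,m)|^2
\]
and
\[
\sum_m|b(n+1,m+1)-b(n,m)|^2
\]
are at most $1/(\gamma(n+1))$. The first bound, used at most $h-1$ times with the triangle inequality, gives the claim on $n^\sharp$.

Together, the two bounds give $\sum_m|b(n,m+1)-b(n,m)|^2\le4/(\gamma(n+1))$. Also,
\[
|b(n,m^\sharp)-b(n,m)|^2\le(h-1)\!\!\sum_{m\le l<m^\sharp}\!\!|b(n,l+1)-b(n,l)|^2 .
\]
Each $l$ occurs for at most $h-1$ values of $m$. Summing over $m$ gives the claim on $m^\sharp$.

\noindent\textbf{Proof of (ii):} The identity $\binom{n'}{i}\frac{i}{n'-i+1}=\binom{n'}{i-1}$ gives $\EE[i/(n+1)]\le\gamma/(1-\gamma)\le2\gamma$. Similarly,
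\[
\frac{\binom{n'}{i}}{(i+1)(i+2)}=\frac{\binom{n'+2}{i+2}}{(n'+1)(n'+2)}
\]
gives $\EE\big[\frac1{(i+1)(i+2)}\big]\le\frac1{\gamma^2(n'+1)(n'+2)}$. One concludes from $n\le n'$ and $i+2\le2(i+1)$.

\end{document}
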